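# HOW FAR SEQUENTIAL SAMPLING CAN BEAT THE OPTIMAL STATIC ALLOCATION IN BERNOULLI MULTI-OBJECTIVE RANKING AND SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider fixed-budget selection of the Pareto set among $h\ge2$ designs with $v\ge2$ independent Bernoulli measures, sampled separately. Let $a>0$ and $b>0$ be the smallest margins of a Pareto design and of a dominated design, and let $P$ be the size of the Pareto set. Equal allocation guarantees that the probability of false selection decays at rate $\min(a,b)^2/(hv)$. (i) We give a procedure that does not know the means and attains rate $\frac1{16}\min\{(a+b)^2/(hv),\,a^2/v,\,\omega_Pb^2\}$, for any positive nonincreasing weights $\omega$ of total at most one. Suitably tuned, it beats every static allocation on an open set of instances by a factor close to $(h-1)(v-1)/2$. (ii) No consistent procedure gains more than $hv$. For $v\ge3$, small margins and a given bound on $P$, the three-term rate is minimax optimal among consistent procedures up to universal constants. When $P$ is unknown, the limit on the total weight is necessary up to a constant.

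## 1 INTRODUCTION

Multi-objective ranking and selection (MORS) seeks the non-dominated members of a finite set of simulated designs. With a fixed budget, a procedure is usually judged by the decay rate of its probability of false selection (PFS). Since Glynn and Juneja (2004), the standard benchmark has been the best *static* allocation, computed from the true distributions. Li et al. (2018) and Applegate et al. (2020) develop this benchmark for Pareto sets.

Zhao, Jin, and Lee (2022) treat Bernoulli output and give each design and measure its own share of the budget. They derive a static allocation from the true means, MOCBA-B\*, and a sequential heuristic, MOCBA-B, intended to approach it. In one experiment the heuristic does better than its target. They suggest that this happens because the Pareto designs of that experiment are easy to recognize. We ask how much a sequential procedure can gain when one of the two types of error is easier to avoid than the other.

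Earlier work on sequential procedures falls into two groups. The first concerns Pareto sets. Auer et al. (2016) define a gap for each design. With $\Delta_{(1)}\le\dots\le\Delta_{(h)}$ the ordered gaps, the empirical gap elimination (EGE) procedures of Kone et al. (2024) guarantee a rate of order $1/(vH_2\log h)$ per scalar observation, where $H_2=\max_i i\Delta_{(i)}^{-2}$. Their lower bound applies to the worst of several neighboring instances, so it leaves room for large gains at a given one.

The second group compares sequential and static sampling for scalar output. No procedure matches the static benchmark on every Bernoulli selection instance (Degenne 2023; Goldberger 2026), and tracking it can destroy exponential decay (Li and Wan 2026). On the positive side, Imbens et al. (2025) and Li and Wan (2026) improve on equal allocation (EA), and Ouhamma et al. (2021) observe adaptive thresholding rules outperforming static oracles. We know of no result that determines how large the gain can be in MORS.

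Our contributions are as follows.

(i) We propose a procedure, Rank-and-Cut (RC), whose rate bound carries the factor $1/(hv)$ only on the *larger* of the two margins (Theorem 3). As a result, the largest gain of a consistent procedure over the static benchmark lies between $(h-1)(v-1)/2$ and $hv$ (Theorem 4). For means in $[1/4,3/4]$, this guarantee can be combined with that of any consistent procedure, including EGE, at the cost of a universal constant (Proposition 4).

(ii) We prove lower bounds on the PFS of all consistent procedures. They determine, up to constants, the minimax rate for given small margins and a given bound on the size of the Pareto set, provided that $v\ge3$ or that this bound is two (Theorem 1 and Corollary 1). If the size is unknown, the coefficients of $b^2$ must have a bounded sum (Theorem 2). For $v\ge h$ and nonincreasing coefficients, the critical value of that sum is exactly $1/2$.

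Section 2 states the problem. Section 3 proves the limits, and Section 4 presents and analyzes RC. Section 5 compares it with static allocation, and Section 6 concludes.

## 2 PROBLEM STATEMENT

The designs form the set $S=\{1,\dots,h\}$ and the measures form the set $\mathcal V=\{1,\dots,v\}$, with $h,v\ge2$. Smaller means are better. Design $l$ dominates design $i$ if none of its means is larger and at least one is smaller. We use the following notation.

- $q_{ij}$: the mean of measure $j$ of design $i$. The matrix $\boldsymbol q$ is an *instance*.
- $\theta_{ij}=\arcsin\sqrt{q_{ij}}$: the *angle* of that mean, with $\boldsymbol\theta_i=(\theta_{i1},\dots,\theta_{iv})$. Design $i$ *beats $l$ by $d$ on $j$* if $\theta_{lj}-\theta_{ij}\ge d$.
- $S_p=S_p(\boldsymbol q)$: the set of non-dominated designs, with $P=|S_p|$.
- $N$: the budget. One unit buys one observation of one pair $(i,j)$.
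- $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.
- $\|\cdot\|$: the Euclidean norm.

**Definition 1** (Margins): For $\boldsymbol x\in\mathbb R^v$, let $\varphi(\boldsymbol x)=\max\{\langle\boldsymbol u,\boldsymbol x\rangle:\boldsymbol u\ge0,\ \|\boldsymbol u\|=1\}$. The signed margin of design $i$ is
$$s_i=\min_{l\ne i}\varphi(\boldsymbol\theta_l-\boldsymbol\theta_i).$$
The Type I margin is $a=\min_{i\in S_p}s_i$, and the Type II margin is $b=\min_{k\notin S_p}|s_k|$. If $P=h$, then $b=\infty$, and terms containing $b$ are dropped from minima.

The function $\varphi$ is 1-Lipschitz. It equals the norm of the positive part $\boldsymbol x^+$ if $\boldsymbol x$ has a positive coordinate, and $\max_jx_j$ otherwise. Thus $a$ protects against excluding a Pareto design, and $b$ protects against including a dominated one. These margins are arcsine versions of gaps used by Auer et al. (2016) and Ararat and Tekin (2023).

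**Assumption 1** All observations are independent, and those of $(i,j)$ are Bernoulli with mean $q_{ij}\in(0,1)$.

**Assumption 2** Every $s_i$ is nonzero.

Let $\mathcal Q$ be the set of instances satisfying these assumptions. It is open and dense in $(0,1)^{h\times v}$, and $S_p=\{i:s_i>0\}$ on it. Every $k\notin S_p$ is beaten by $b$ on all measures by some design, and hence by some Pareto design. We fix such a Pareto design and call it $r(k)$.

A *procedure* is given $N$, samples adaptively, and returns a set $\hat S_p$. Its PFS is $\Pr_{\boldsymbol q}(\hat S_p\ne S_p)$, and its *rate* is
$$R(\boldsymbol q)=\liminf_{N\to\infty}-\frac1N\log PFS .$$
It is *consistent* if $PFS\to0$ for every $\boldsymbol q\in\mathcal Q$. It is *static* if its sample sizes are not random.

**Remark 1** Put $\alpha_{ij}=1/(hv)$ in formulas (11), (15) and (16) of Zhao et al. (2022), and use $-2\log\cos d\ge d^2$. This shows that EA has rate at least $\min(a,b)^2/(hv)$. Assumption 2 is exactly the condition for their rate bound to be positive under EA. With a single measure one always has $a=b$, so the imbalance exploited below needs several measures.

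## 3 LIMITS ON THE RATE OF ANY PROCEDURE

### 3.1 The Static Benchmark

We begin with a standard change of measure (see Komiyama et al. 2022; Degenne 2023).

**Lemma 1** For every consistent procedure and every $\boldsymbol\lambda\in\mathcal Q$, there is a probability vector $\boldsymbol w$ on $S\times\mathcal V$ such that
$$R(\boldsymbol q)\le\sum_{i,j}w_{ij}\,\mathrm{kl}(\lambda_{ij},q_{ij})\qquad\text{for all }\boldsymbol q\in\mathcal Q\text{ with }S_p(\boldsymbol q)\ne S_p(\boldsymbol\lambda).$$
For a static procedure, $\boldsymbol w$ can be chosen independently of $\boldsymbol\lambda$.

*Proof.* We may assume that the whole budget is spent. Let $N_{ij}$ be the sample sizes, and let $\boldsymbol w$ be a subsequential limit of $(E_{\boldsymbol\lambda}N_{ij}/N)$. For any event $F$ determined by the run, Lemma 1 of Kaufmann et al. (2016) gives
$$\sum_{i,j}E_{\boldsymbol\lambda}[N_{ij}]\,\mathrm{kl}(\lambda_{ij},q_{ij})\ge\mathrm{kl}\big(\Pr\nolimits_{\boldsymbol\lambda}F,\Pr\nolimits_{\boldsymbol q}F\big)\ge\Pr\nolimits_{\boldsymbol\lambda}(F)\log\frac1{\Pr_{\boldsymbol q}F}-\log2 .$$
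Take $F=\{\hat S_p=S_p(\boldsymbol\lambda)\}$. Then $\Pr_{\boldsymbol\lambda}F\to1$, and $\Pr_{\boldsymbol q}F$ is at most the PFS at $\boldsymbol q$. Divide by $N$ and pass to the limit along the subsequence. □

Define the static benchmark by
$$R^{\rm st}(\boldsymbol q)=\max_{\boldsymbol\alpha}\ \inf_{\boldsymbol\lambda\in\mathcal Q:\ S_p(\boldsymbol\lambda)\ne S_p(\boldsymbol q)}\ \sum_{i,j}\alpha_{ij}\,\mathrm{kl}(\lambda_{ij},q_{ij}),\tag{1}$$
where $\boldsymbol\alpha$ ranges over probability vectors.

**Proposition 1** Every consistent static procedure satisfies $R(\boldsymbol q)\le R^{\rm st}(\boldsymbol q)$. Every consistent procedure satisfies $R(\boldsymbol q)\le hv\,R^{\rm st}(\boldsymbol q)$.

*Proof.* The first claim is the static case of Lemma 1. For the second, bound each $w_{ij}$ by one, take the infimum over $\boldsymbol\lambda$, and compare with $\alpha_{ij}=1/(hv)$ in (1). □

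The first claim allows ratios tuned to $\boldsymbol q$. It therefore covers MOCBA-B\*, once pairs with zero ratio are given, say, $\lceil\sqrt N\rceil$ observations so that their sample means exist.

We describe the instances below by their *offsets* $x_{ij}=\theta_{ij}-\pi/4$. Offsets in $[-1/4,1/4]$ give means in $[1/4,3/4]$. If two such means $\lambda,q$ have angles a distance $d$ apart, then
$$\mathrm{kl}(\lambda,q)\le\tfrac83d^2,\qquad \mathrm{kl}(\lambda,q)=(2+o(1))d^2\ \text{ uniformly as }d\to0.\tag{2}$$
Both facts follow from $\mathrm{kl}(\lambda,q)=\int_q^\lambda\frac{\lambda-y}{y(1-y)}\,dy$ and $dq/d\theta=2\sqrt{q(1-q)}$.

### 3.2 Bounds for Given Margins

Let $\mathcal Q(a_0,b_0,P_0)$ contain the instances with $a\ge a_0$, $b\ge b_0$ and $P\le P_0$. Put
$$\Phi=\min\Big\{\frac{(a_0+b_0)^2}{hv},\ \frac{a_0^2}{v},\ \frac{b_0^2}{P_0}\Big\}.$$

**Theorem 1** Let $2\le P_0\le h$, with $P_0=2$ if $v=2$. Let $0<a_0\le1/(10P_0)$ and $0<b_0\le1/10$. Every consistent procedure has $R(\boldsymbol q)\le12\Phi$ at some $\boldsymbol q\in\mathcal Q(a_0,b_0,P_0)$ with means in $[1/4,3/4]$.

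*Proof.* We give one construction for each term of $\Phi$. Each specifies $\boldsymbol\lambda$, takes $\boldsymbol w$ from Lemma 1, and changes lightly weighted entries to obtain $\boldsymbol q$. In the first two constructions, $x_{1v}=-1/5$, $x_{2v}=0$, and the $x_{kv}$ for $k\ge3$ are distinct numbers in $[1/10,1/5]$.

*First term.* For $j<v$, let $\boldsymbol\lambda$ have $x_{1j}=0$ and $x_{kj}=b_0$ for $k\ge2$. Its Pareto set is $\{1\}$. Choose $k\ge2$ and $j<v$ with $w_{kj}\le1/((h-1)(v-1))$, and change $x_{kj}$ to $-a_0$. The Pareto set becomes $\{1,k\}$, with $s_1\ge1/5$ and $s_k\ge a_0$. Design 1 still beats every remaining design by $b_0$ on all measures. By (2),
$$R(\boldsymbol q)\le\frac{8(a_0+b_0)^2}{3(h-1)(v-1)}\le\frac{12(a_0+b_0)^2}{hv}.$$

*Second term.* For $j<v$, let $\boldsymbol\lambda$ have $x_{1j}=0$, $x_{2j}=a_0/10$, and $x_{kj}=1/5$ for $k\ge3$. Its Pareto set is $\{1\}$. Choose $j<v$ with $w_{1j}+w_{2j}\le1/(v-1)$, and set $x_{1j}=a_0/2$ and $x_{2j}=-a_0/2$. Now $S_p=\{1,2\}$, $a\ge a_0$ and $b\ge3/20$. Each offset moved by at most $0.6a_0$, so $R(\boldsymbol q)\le a_0^2/(v-1)\le2a_0^2/v$.

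*Third term.* Let $p=P_0-1$ and $\epsilon=b_0/20$. For $l\le p$, let $\boldsymbol\lambda$ have
$$x_{l1}=0,\qquad x_{l2}=-\frac l{10p},\qquad x_{lj}=-\frac{p-l}{10p}\quad(j\ge3).$$
Design $p+1$ has offsets $(-\epsilon,\frac1{10},\dots,\frac1{10})$. Any further designs have distinct offsets in $[1/5,1/4]$. Since $p\ge2$ implies $v\ge3$, each of the first $p$ designs beats every other design by $1/(10p)$ on some measure $j\ge2$. Hence $S_p(\boldsymbol\lambda)=\{1,\dots,p+1\}$.

Choose $l\le p$ with $w_{l1}\le1/p$, and set $x_{l1}=-b_0-\epsilon$. Now $S_p=\{1,\dots,p\}$, $a\ge1/(10p)\ge a_0$ and $b\ge b_0$. By (2), $R(\boldsymbol q)\le3b_0^2/p\le6b_0^2/P_0$. □

### 3.3 Bounds for a Pareto Set of Unknown Size

The procedure in Theorem 1 may depend on $P_0$. A single procedure must share its effort among the possible sizes.

**Definition 2** (Attainable Profile): A function $f:\{1,\dots,h-1\}\to(0,\infty)$ is *attainable* if there are a procedure and a constant $\kappa>0$ such that
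$$R(\boldsymbol q)\ge\min\{\kappa a^2,\ f(P)b^2\}\qquad\text{for all }\boldsymbol q\in\mathcal Q.$$

The constant $\kappa$ may be arbitrarily small and may depend on $h$ and $v$. Thus $f(P)b^2$ is the rate promised when the Pareto designs are sufficiently easy.

**Theorem 2** Every attainable profile satisfies $\sum_{P=1}^{h-1}f(P)\le2$. If $v\ge h$, it satisfies $\sum_{P=1}^{h-1}f(P)\le1/2$.

*Proof.* A procedure as in Definition 2 is consistent. As in Carpentier and Locatelli (2016), we compare one instance with several others and add up the sampling shares they require.

For small $\delta>0$, put $d_P=\delta^{2P-1}$. We construct $\boldsymbol\lambda$ with $S_p(\boldsymbol\lambda)=S$, and instances $\boldsymbol q^P$ for $1\le P<h$, such that as $\delta\to0$,
$$S_p(\boldsymbol q^P)=\{1,\dots,P\},\qquad a(\boldsymbol q^P)/d_P\to\infty,\qquad b(\boldsymbol q^P)\ge(1-h\delta)d_P.\tag{3}$$
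Definition 2 then gives $R(\boldsymbol q^P)\ge(1-o(1))f(P)d_P^2$. Let $\boldsymbol w$ be the vector that Lemma 1 assigns to $\boldsymbol\lambda$.

*Any $v\ge2$.* Let $\boldsymbol\lambda$ have $x_{i1}=-\sum_{m=1}^{i-1}\delta^{2m}$ and $x_{ij}=i/(4h)$ for $j\ge2$. For $l<i$, design $i$ beats $l$ by $\delta^{2i-2}$ on measure 1, and $l$ beats $i$ by $1/(4h)$ on every other measure.

Obtain $\boldsymbol q^P$ by lowering $x_{P1}$ by $d_P$. Designs $i\le P$ keep $s_i\ge\min\{\delta^{2P-2},1/(4h)\}$. Design $P$ now beats every $k>P$ by $d_P-h\delta^{2P}$ on measure 1. This proves (3). Lemma 1 and (2) give $f(P)\le(2+o(1))w_{P1}$. Sum over $P$ and let $\delta\to0$.

*The case $v\ge h$.* Let $\boldsymbol\lambda$ have
$$x_{ij}=-\frac{j-i}{4v}\quad(i\le j),\qquad x_{ij}=-(h+1-i)\delta^{2j}\quad(i>j).$$
For $l<i$, design $i$ beats $l$ by $\delta^{2l}$ on measure $l$, and $l$ beats $i$ by $1/(4v)$ on measure $h$.

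Obtain $\boldsymbol q^P$ by lowering $x_{PP}$ by $d_P/2$ and raising every $x_{kP}$ with $k>P$ by $d_P/2$. Only measure $P$ changes, so designs $i\le P$ keep $s_i\ge\min\{\delta^{2P-2},1/(4v)\}$. Design $P$ beats every $k>P$

- by $\delta^{2P-2}$ on each measure $j<P$,
- by $d_P-h\delta^{2P}$ on measure $P$,
- by $1/(4v)-h\delta^2$ on each measure $j>P$.

This proves (3). Lemma 1 and (2) now give $f(P)\le(\frac12+o(1))\sum_iw_{iP}$. Sum over $P$ and let $\delta\to0$. □

## 4 SEQUENTIAL SELECTION PROCEDURE

### 4.1 Rank-and-Cut

The signed margins of Pareto and dominated designs are separated by $a+b$, although some lie within $\min(a,b)$ of zero. Placing the two groups in the right order can therefore be much easier than estimating each sign. RC uses two stages.

- **Stage One**: Sample all pairs equally and sort the designs by estimated signed margin.
- **Stage Two**: Locate the end of the Pareto set in this order. Each round proposes a cut and tests the evidence for the two designs next to it. A quantile of the proposed cuts is returned.

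Stage two keeps a *stream* $D_{ilj}$ for each pair of positions $l<i$ and each measure $j$. Each stream starts at zero. One step adds a fresh observation of $(l,j)$ and subtracts a fresh observation of $(i,j)$, at a cost of two units. Streams share no observations. A positive value of $D_{ilj}$ suggests that $i$ is better than $l$ on $j$.

We say that $l$ *covers* $i$ if $l<i$ and currently $D_{ilj}\le0$ for every $j$. The search window $[L,U]$ below is $[1,h]$ except in Corollary 2.

**Algorithm 1** RC procedure

**Input** positive integers $n$, $T$, $g$ and $m_1\ge\dots\ge m_{h-1}$; a level $\rho\in(0,1)$; integers $1\le L<U\le h$.

1. Observe every pair $n$ times and compute $\hat s_i$ from the sample means. Relabel the designs so that $\hat s_1\ge\dots\ge\hat s_h$.
2. **For** $t=1,\dots,T$:
   - Let $c=c_t$ be the smallest integer in $[L,U]$ such that $c=U$ or design $c+1$ is covered.
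   - (A) If $c>L$, then $c$ is not covered. For every $l<c$, choose $j$ with $D_{clj}>0$ and extend that stream by $m_l$ steps.
   - (B) If $c<U$, choose $l$ covering $c+1$. Extend each of the $v$ streams $D_{c+1,l,j}$ by $g$ steps.
3. Let $\hat c$ be the largest integer in $[L,U]$ such that $c_t\ge\hat c$ in at least $\rho T$ rounds.

**Output** the first $\hat c$ designs.

To fit the budget, fix $\beta,\rho\in(0,1)$ and weights $\omega_1\ge\dots\ge\omega_{h-1}>0$ with $\sum_l\omega_l\le1$. With $M=\sqrt N$, set
$$n=\Big\lfloor\frac{\beta N}{hv}\Big\rfloor,\quad m_l=\Big\lceil\frac{\rho\omega_lM}2\Big\rceil,\quad g=\Big\lceil\frac{(1-\rho)M}{2v}\Big\rceil,\quad T=\Big\lfloor\frac{(1-\beta)N}{M+2h+2v}\Big\rfloor.\tag{4}$$
A round costs at most $M+2h+2v$, so at most $N$ units are used. No parameter depends on the instance.

**Remark 2** Rechecking both sides of a proposed cut is an idea from noisy search (Feige et al. 1994) and monotone thresholding (Cheshire et al. 2021), where the order is given. Here the order must be estimated, and the dominating designs and decisive measures are also unknown.

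### 4.2 Bounds for the Probability of False Selection

Let $\Gamma_d(x)$ be the probability that a sum of $d$ independent standard exponential variables is at least $x$. By Markov's inequality,
$$\Gamma_d(x)\le(1-u)^{-d}e^{-ux}\qquad(0<u<1).\tag{5}$$

**Lemma 2** Let $t\ge0$.

(i) If $\hat\theta$ is the angle of the mean of $n$ Bernoulli observations with angle $\theta$, then $\Pr(n(\hat\theta-\theta)^2\ge t)\le2e^{-t}$.

(ii) Let $X,X'$ be independent Bernoulli variables with angles $0<\theta<\theta'<\pi/2$. Let $D(m)$ be a sum of $m$ independent copies of $X'-X$, and let $\tau=\sup\{m\ge0:D(m)\le0\}$. Then $\Pr(\tau\ge t)\le e^{-t(\theta'-\theta)^2}$.

*Proof.* (i) Jensen's inequality gives
$$\mathrm{kl}(\sin^2\hat\theta,\sin^2\theta)\ge-2\log\cos(\hat\theta-\theta)\ge(\hat\theta-\theta)^2.$$
Apply the Chernoff bound to each tail.

(ii) Put $z=\tan\theta/\tan\theta'<1$. Direct expansion gives $E z^{X'-X}=\cos^2(\theta'-\theta)=:\gamma$. Thus $z^{D(m)}\gamma^{-m}$ is a nonnegative martingale with mean one. On $\{\tau\ge t\}$ it reaches $\gamma^{-t}$. The maximal inequality bounds this probability by $\gamma^t\le e^{-t(\theta'-\theta)^2}$. □

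Call the order *correct* if its first $P$ designs form $S_p$. This is automatic when $P=h$.

**Proposition 2** If $P<h$, the order is incorrect with probability at most
$$h^3\,\Gamma_{4v}\big(n(a+b)^2/8-4v\log2\big).$$

*Proof.* Use the original labels, and let $\boldsymbol\eta_i=\hat{\boldsymbol\theta}_i-\boldsymbol\theta_i$. If the order is incorrect, then $\hat s_i\le\hat s_k$ for some $i\in S_p$ and $k\notin S_p$. Let $l$ attain the minimum in $\hat s_i$, and let $r=r(k)$. Since $\varphi$ is 1-Lipschitz,
$$a-\|\boldsymbol\eta_i\|-\|\boldsymbol\eta_l\|\le\hat s_i\le\hat s_k\le-b+\|\boldsymbol\eta_k\|+\|\boldsymbol\eta_r\|.$$
No design occurs more than twice among $i,l,k,r$, because $i\ne l$ and $k\ne r$. The Cauchy–Schwarz inequality therefore gives
$$(a+b)^2\le8\sum_{m\in\{i,l,k,r\}}\|\boldsymbol\eta_m\|^2 ,$$
where the sum is over distinct designs. For fixed $(i,l,k)$, it contains at most $4v$ independent terms $\eta_{mj}^2$. By Lemma 2(i), each $n\eta_{mj}^2$ is stochastically at most $\log2$ plus a standard exponential variable. A union bound over $(i,l,k)$ finishes the proof. □

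**Proposition 3** Condition on any outcome of stage one with a correct order. Put $d_1=(U-L)P$ and $d_2=(U-L)v$. Then
$$\Pr\big(\hat c<\min(P,U)\big)\le\Gamma_{d_1}\big(ga^2((1-\rho)T-d_1)\big),\tag{6}$$
$$\Pr\big(\hat c>\max(P,L)\big)\le\Gamma_{d_2}\big(m_Pb^2(\rho T-d_2)\big).\tag{7}$$
If $P=h$, the event in (7) is empty.

*Proof.* Generate every stream in advance as an infinite random walk. These walks are independent. The procedure only decides how far to read each one.

For (6), consider positions $l<i\le P$ with $L<i\le U$. There are at most $d_1$ such pairs. For each $j$ with $\theta_{lj}>\theta_{ij}$, take the last step at which the walk $D_{ilj}$ is nonpositive. Let $\tau_{il}$ be the minimum of these times. By Lemma 2(ii) and independence,
$$\Pr(\tau_{il}\ge t)\le\exp\big(-t\|(\boldsymbol\theta_l-\boldsymbol\theta_i)^+\|^2\big)\le e^{-ta^2}.$$
The $\tau_{il}$ are independent, because they depend on disjoint sets of walks.

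Suppose that action (B) is applied $u_{il}\ge1$ times to the pair $(i,l)$. Just before the last application, all its streams are nonpositive and have length at least $(u_{il}-1)g$. Hence $\tau_{il}\ge(u_{il}-1)g$. This also holds when $u_{il}=0$.

If $\hat c<\min(P,U)$, then $\hat c+1$ fails the test in step 3. So more than $(1-\rho)T$ rounds have $c_t<\min(P,U)$. Each of them applies (B) to one of the pairs above. Therefore $\sum\tau_{il}\ge g((1-\rho)T-d_1)$, which proves (6).

For (7), consider the streams $D_{k,r(k),j}$ with $\max(P,L)<k\le U$ and $j\in\mathcal V$. They exist because $r(k)\le P<k$, and there are at most $d_2$ of them. Let $\tau_{kj}$ be the last step at which such a walk is nonnegative. These times are independent. Lemma 2(ii), applied to the negated walk, gives $\Pr(\tau_{kj}\ge t)\le e^{-tb^2}$.

If $\hat c>\max(P,L)$, at least $\rho T$ rounds have $c_t>\max(P,L)$. In each of them, action (A) finds one of these streams positive and extends it by $m_{r(k)}\ge m_P$ steps. A stream chosen $u_{kj}$ times in this way satisfies $\tau_{kj}\ge(u_{kj}-1)m_P$. Therefore $\sum\tau_{kj}\ge m_P(\rho T-d_2)$, which proves (7). □

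### 4.3 Rate and Optimality

**Theorem 3** For every $\boldsymbol q\in\mathcal Q$, RC with parameters (4) satisfies
$$R(\boldsymbol q)\ge\min\Big\{\frac{\beta(a+b)^2}{8hv},\ \ \frac{(1-\beta)(1-\rho)^2a^2}{2v},\ \ \frac{(1-\beta)\rho^2\omega_Pb^2}{2}\Big\}.\tag{8}$$
In particular, $\beta=\rho=1/2$ gives
$$R(\boldsymbol q)\ge\frac1{16}\min\Big\{\frac{(a+b)^2}{hv},\ \frac{a^2}v,\ \omega_Pb^2\Big\}.\tag{9}$$

*Proof.* With window $[1,h]$, a false selection requires an incorrect order or $\hat c\ne P$. The PFS is thus at most the sum of the three bounds in Propositions 2 and 3. By (4), the arguments of the three $\Gamma$ functions, divided by $N$, converge to the three terms of (8). Apply (5) and let $u\uparrow1$. □

**Corollary 1** (i) Under the conditions of Theorem 1,
$$\frac{\Phi}{32}\ \le\ \sup_{\text{consistent procedures}}\ \ \inf_{\boldsymbol q\in\mathcal Q(a_0,b_0,P_0)}R(\boldsymbol q)\ \le\ 12\Phi .$$
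RC achieves the left inequality without knowing $a_0$ or $b_0$.

(ii) Every nonincreasing profile with $\sum_Pf(P)<1/2$ is attainable. If $v\ge h$, the constant $1/2$ cannot be increased.

*Proof.* RC is consistent by (8). For (i), use (9) with $\omega_l=1/(2P_0)$ for $l\le P_0$ and $\omega_l=1/(2h)$ otherwise, together with Theorem 1.

For (ii), take $\omega_l=f(l)/\sum_Pf(P)$, and choose $\beta,\rho$ with $(1-\beta)\rho^2/2\ge\sum_Pf(P)$. The first two terms of (8) are at least $\kappa a^2$ for some $\kappa>0$. The last claim is Theorem 2. □

For example, let $H=\sum_{P<h}1/P$. The profile $c/P$ is attainable if $c<1/(2H)$, and only if $c\le2/H$. Not knowing the size of the Pareto set thus costs a factor of order $\log h$ in this profile.

A variant of RC gives a guarantee at finite budgets. Let $K=\lceil\log_2h\rceil$, and replace stage two by a bisection for $P$. Each of the at most $K$ questions "is $P\le L$?" is answered by running steps 2 and 3 on the window $[L,L+1]$ with fresh streams. Use $\beta=\rho=1/2$, $M=2(h+v)$ and $T=\lfloor N/(4KM)\rfloor$, with $n,m_l,g$ as in (4).

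**Corollary 2** There is a universal constant $C$ such that, for $\delta\in(0,1)$, this variant has $PFS\le\delta$ whenever
$$N\ge C\Big[\frac{hv\,(v+\log(h/\delta))}{(a+b)^2}+K\Big(v+P+\log\frac K\delta\Big)\Big(\frac v{a^2}+\frac1{\omega_Pb^2}+h+v\Big)\Big].$$
Terms containing $b$ are zero if $P=h$.

*Proof.* A round costs at most $2M$, so the budget is respected. For large $C$, the condition gives $n\ge N/(4hv)$, $T\ge N/(8KM)$ and $T\ge4(v+P)$. Also $g\ge M/(4v)$ and $m_P\ge\omega_PM/4$. The arguments in (6) and (7) are therefore at least $Na^2/(128Kv)$ and $N\omega_Pb^2/(128K)$.

Apply (5) with $u=1/2$. For large $C$, stage one fails with probability at most $\delta/2$. Given a correct order, each question is answered wrongly with probability at most $\delta/(2K)$. □

For fixed $P$ and $\omega_l=1/(l(l+1))$, the coefficient of $b^{-2}$ in this budget grows only polylogarithmically in $h$.

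### 4.4 Combination with Other Procedures

RC samples equally in stage one. When both margins are small but only a few designs are hard, EGE can have the better guarantee. The next result shows that the two advantages are compatible. It follows Komiyama et al. (2022) in choosing an allocation as a function of the current sample means. It is an existence statement, because it uses the vectors of Lemma 1.

**Proposition 4** Let two consistent procedures have rates $R_1$ and $R_2$, and put $\sigma^2(\boldsymbol q)=\min_{i,j}q_{ij}(1-q_{ij})$. Some procedure satisfies
$$R(\boldsymbol q)\ge\frac{\sigma^2(\boldsymbol q)}8\big(R_1(\boldsymbol q)+R_2(\boldsymbol q)\big)\qquad\text{for all }\boldsymbol q\in\mathcal Q.$$

*Proof.* For $\boldsymbol\lambda\in\mathcal Q$, let $\boldsymbol w(\boldsymbol\lambda)$ be the average of the two vectors from Lemma 1, and let $J(\boldsymbol\lambda)=S_p(\boldsymbol\lambda)$. For any other $\boldsymbol\lambda\in[0,1]^{h\times v}$, define $(\boldsymbol w,J)$ as a subsequential limit along points of $\mathcal Q$ tending to $\boldsymbol\lambda$. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$,
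$$\sum_{i,j}w_{ij}(\boldsymbol\lambda)(\lambda_{ij}-q_{ij})^2\ge\bar R:=\frac{\sigma^2(\boldsymbol q)}2\big(R_1(\boldsymbol q)+R_2(\boldsymbol q)\big)\quad\text{if }J(\boldsymbol\lambda)\ne S_p(\boldsymbol q).\tag{10}$$

Observe each pair once. Then run $T=\lfloor(N-hv)/(M+hv)\rfloor$ rounds, where $M=\lfloor\sqrt N\rfloor$. In a round starting with sample means $\boldsymbol\lambda$, record $J(\boldsymbol\lambda)$ and observe each pair $\lceil Mw_{ij}(\boldsymbol\lambda)\rceil$ times. Return the set recorded most often. A false selection requires at least $T/2$ wrong records.

Generate $N$ observations of each pair in advance. Let $Y_{ij}(m)$ be the mean of the first $m$, minus $q_{ij}$. For $0\le u\le M$ we have $|Y_{ij}(m+u)-Y_{ij}(m)|\le M/(m+u)$, and hence
$$Y_{ij}(m)^2\le Y_{ij}(m+u)^2+\frac{2M}{m+u}.$$
Summing (10) over the wrong rounds shows that a false selection implies
$$W:=\sum_{i,j}\sum_{m\le N}Y_{ij}(m)^2\ \ge\ \frac{MT\bar R}2-2hvM(1+\log N)=\Big(\frac{\bar R}2-o(1)\Big)N .$$

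For one pair, write $\boldsymbol Y=\mathbf A\boldsymbol\xi$, where $\boldsymbol\xi$ holds the centered observations and $\mathbf A$ forms running averages. Hardy's inequality states that $\|\mathbf A\boldsymbol y\|\le2\|\boldsymbol y\|$ for all $\boldsymbol y$ (Hardy et al. 1952, Theorem 326). The eigenvalues $\mu_m$ of $\mathbf A\mathbf A^\top$ are thus at most 4. Their sum is $\sum_{m\le N}1/m$.

As in Hsu et al. (2012), introduce an independent standard normal vector $\boldsymbol\zeta$. For fixed $0<t<1/2$, Hoeffding's lemma gives
$$Ee^{t\|\mathbf A\boldsymbol\xi\|^2}=Ee^{\sqrt{2t}\langle\boldsymbol\zeta,\mathbf A\boldsymbol\xi\rangle}\le Ee^{t\|\mathbf A^\top\boldsymbol\zeta\|^2/4}=\prod_m(1-t\mu_m/2)^{-1/2}\le\exp\frac{t(1+\log N)}{4(1-2t)} .$$
By independence, $Ee^{tW}$ is at most polynomial in $N$. Markov's inequality gives $R(\boldsymbol q)\ge t\bar R/2$. Let $t\uparrow1/2$. □

## 5 COMPARISON WITH STATIC ALLOCATION

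The comparisons in this section are analytic.

**Theorem 4** For all $h,v\ge2$ and $\epsilon\in(0,1)$, there are parameters $\beta,\rho,\omega$ and a nonempty open subset of $\mathcal Q$ on which RC satisfies
$$R(\boldsymbol q)\ge(1-\epsilon)\frac{(h-1)(v-1)}2\,R^{\rm st}(\boldsymbol q).$$
No consistent procedure has $R(\boldsymbol q)>hv\,R^{\rm st}(\boldsymbol q)$ at any $\boldsymbol q\in\mathcal Q$.

*Proof.* The last claim is Proposition 1. For the first, take a small $d>0$. Consider the open set on which, for all $k\ge2$ and $j<v$,
$$0<\theta_{1j}<d^2,\qquad d+d^2<\theta_{kj}<d+2d^2,\qquad 0<\theta_{1v}<\frac\pi8,\qquad\frac{3\pi}8<\theta_{kv}<\frac\pi2 .$$
Here $P=1$, $a>\pi/4$ and $b>d$. Choose the parameters so that $(1-\beta)\rho^2\omega_1>1-\epsilon/2$. For small $d$, (8) gives $R(\boldsymbol q)\ge(1-\epsilon/2)d^2/2$.

Any $\boldsymbol\alpha$ has an entry $\alpha_{kj}\le1/((h-1)(v-1))$ with $k\ge2$ and $j<v$. Lowering $q_{kj}$ toward zero gives instances in $\mathcal Q$ with Pareto set $\{1,k\}$. By (1),
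$$R^{\rm st}(\boldsymbol q)\le\frac{-2\log\cos(d+2d^2)}{(h-1)(v-1)}=\frac{(1+o(1))\,d^2}{(h-1)(v-1)} .$$
Take $d$ sufficiently small. □

Large gains require neither extreme means nor a small Pareto set.

- **Example 1 (Easy Pareto Design)**: Take the instance $\boldsymbol\lambda$ from the first construction in Theorem 1, with $b_0$ replaced by any $0<d\le1/(4\sqrt{hv})$. All means lie in $[1/4,3/4]$, and $P=1$, $a\ge1/5$, $b=d$. With $\omega_l=1/(l(l+1))$, (9) gives $R\ge d^2/32$. Moving the least sampled $x_{kj}$ with $k\ge2$, $j<v$ just below zero gives $R^{\rm st}\le8d^2/(3(h-1)(v-1))$. The EGE guarantee is of order $d^2/(hv\log h)$. Thus a ratio $a/b$ of order $\sqrt{hv}$ already yields a gain of order $hv$.

- **Example 2 (Evenly Spaced Front)**: Let $v=2$ and give design $i$ the offsets $(id,-id)$, with $d\to0$. Then $P=h$ and $a=d$, so (8) gives $R\ge(1-\beta)(1-\rho)^2d^2/4$. Among the $2\lfloor h/2\rfloor$ disjoint groups $\{(2m-1,j),(2m,j)\}$, one has total static ratio at most $1/(2\lfloor h/2\rfloor)$. Moving its two offsets just past their midpoint changes the Pareto set. By (2), $R^{\rm st}\le(1+o(1))d^2/(4\lfloor h/2\rfloor)$. For small $\beta$ and $\rho$, the guaranteed gain approaches $\lfloor h/2\rfloor$.

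## 6 CONCLUSION

In Bernoulli MORS with at least two separately sampled measures, the optimal static allocation can be beaten by a factor of order $hv$, and no consistent procedure can beat it by more. The gain needs no knowledge of the means. It arises because a large margin for either error type suffices to order the designs, after which only one cut has to be found. Under the conditions of Theorem 1, the resulting three-term rate is minimax optimal up to universal constants.

Several questions remain. The maximal gain is located only between $(h-1)(v-1)/2$ and $hv$. For $v<h$, the critical sum of a nonincreasing profile is located only between $1/2$ and $2$. We have not analyzed MOCBA-B itself or tested RC numerically, and an explicit procedure with the combined guarantee of Proposition 4 would be useful.
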